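# A short proof of consistency in minimax stochastic programs with estimated moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments that define the ambiguity set of a minimax stochastic program are usually estimated. Dupačová proved that strongly consistent estimates give almost surely epi-convergent worst-case objectives and consistent minimax solutions. Her theorem assumes compact sets of decisions and scenarios, continuity in the scenario, convexity and lower semicontinuity in the decision, and a true moment vector interior to the moment space. We derive it from one elementary inequality, obtained by mixing a distribution with another one carried by a fixed finite set. The proof needs no duality, no convergence theory of convex functions and no limit theorem for integrals. It also shows that convexity in the decision is unnecessary.

## 1. Introduction

A decision maker who knows only some moments of a random vector $\omega$ may judge each decision by its largest expected loss compatible with these moments. This gives the minimax problem

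$$\min_{x\in\mathcal X}\ \sup_{P\in\mathcal P_y}E_Pf(x,\omega),\tag{1}$$

where $\mathcal P_y$ consists of the probability distributions on a set $\Omega$ that satisfy $E_Pg(\omega)=y$. In practice $y$ is replaced by estimates $y^\nu$, and one asks whether the resulting decisions approach the solutions of (1).

Dupačová [1, Theorem 3.3] answered this question positively for convex problems that satisfy Assumption 2.1 below. The delicate point is that the loss $f$ is regular only in each variable separately. It may be unbounded on $\mathcal X\times\Omega$, and the worst-case objectives need not converge uniformly (Example 3.4). The closest earlier arguments are the following.

- *Convex analysis.* The proof in [1] gets pointwise convergence from concavity of the worst-case objective in $y$, and lower semicontinuity in $x$ from a result on convex expectation functionals [11]. It then applies theorems on uniform convergence of convex functions [8, Theorem 10.8], on their epi-convergence [9, Theorem 7.17] and on convergence of minimizers [9, Theorem 7.33].
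- *Error bounds.* Versions of Hoffman's lemma for moment problems bound the distance between ambiguity sets; see [3, 4, 10, 12]. Such a bound controls the change of the objective at $x$ through a norm of $f(x,\cdot)$. It gives uniform convergence when these norms are bounded over $\mathcal X$, which the assumptions of [1] do not guarantee.
- *Mixing.* Restoring feasibility by a convex combination is a classical device. It underlies Robinson's error bound [7] and the usual proof that a locally bounded convex function is continuous. Murthy and Padmanabhan [5, proof of Lemma 3.1] use it to obtain lower hemicontinuity of moment ambiguity sets.
- *Finite supports.* Exact reduction of moment problems to finitely supported distributions is also classical; see [2, 6]. Discretization combined with error bounds is studied in [3, 4].

We borrow the last two ideas, and our contribution is the way they are combined. The correcting distribution is kept on one finite set, so its expected loss has a lower bound independent of the decision. The distribution being corrected needs only approximately the right moments, so it can be replaced by a Riemann sum. A single inequality then absorbs both the estimation error and the discretization error, and lower semicontinuity is needed only for finite sums. None of the results cited above is used in the proof.

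Section 2 contains the inequality and Section 3 the consistency theorems. Section 4 gives two by-products.

## 2. Classes defined by moment conditions

### 2.1. *Assumptions and notation*

Let $g=(g_1,\dots,g_K):\Omega\to\mathbb R^K$, let $\mathcal Y:=\operatorname{conv}g(\Omega)$ be the moment space, and let $\|\cdot\|$ be the maximum norm on $\mathbb R^K$.

**Assumption 2.1.**

- The sets $\mathcal X\subset\mathbb R^n$ and $\Omega\subset\mathbb R^m$ are nonempty and compact.
- The mapping $g$ is continuous.
- The loss $f:\mathcal X\times\Omega\to\mathbb R$ has $f(x,\cdot)$ continuous for each $x\in\mathcal X$ and $f(\cdot,z)$ lower semicontinuous for each $z\in\Omega$.
- The true moment vector $y$ lies in $\operatorname{int}\mathcal Y$.

This is Assumption 2.5 of [1] with convexity of $\mathcal X$ and of $f(\cdot,z)$ omitted.

For $b\in\mathbb R^K$ let $\mathcal P_b$ be the class of Borel probability distributions $P$ on $\Omega$ with $E_Pg(\omega)=b$. The worst-case objective and the minimax bound are

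$$U(x,b):=\sup_{P\in\mathcal P_b}E_Pf(x,\omega)\quad(x\in\mathcal X),\qquad U(b):=\inf_{x\in\mathcal X}U(x,b).\tag{2}$$

We put $\sup\emptyset=-\infty$, and $U(x,b)=+\infty$ for $x\notin\mathcal X$. If $b\in\mathcal Y$, then $\mathcal P_b$ contains a finitely supported distribution. Since $f(x,\cdot)$ is bounded, $U(x,b)$ is then finite for each $x\in\mathcal X$.

### 2.2. *Stability with respect to prescribed moments*

Choose $r>0$ such that the cube $C:=\{w:\|w-y\|\le 2r\}$ lies in $\mathcal Y$. Each vertex of $C$ is a convex combination of finitely many vectors $g(z)$. Collect the points $z$ involved into a finite set $Z\subset\Omega$. Then *every $w\in C$ is the moment vector of a distribution carried by $Z$.*

The finitely many lower semicontinuous functions $f(\cdot,z)$, $z\in Z$, have a common lower bound $c\in\mathbb R$ on the compact set $\mathcal X$. In particular, $c\le U(b)<\infty$ for $b\in C$.

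**Lemma 2.2:** *Under Assumption 2.1, let $0<t<1$ and $\|b-y\|\le r$. If a distribution $P$ on $\Omega$ satisfies $\|E_Pg(\omega)-b\|\le tr$, then*

$$U(x,b)\ge(1-t)\,E_Pf(x,\omega)+tc\qquad\text{for all }x\in\mathcal X.\tag{3}$$

**Proof:** Put $a:=E_Pg(\omega)$ and $w:=b+\frac{1-t}{t}(b-a)$. Then $\|w-y\|\le r+(1-t)r\le2r$, so $w$ is the moment vector of a distribution $Q$ on $Z$. Since $(1-t)a+tw=b$, the mixture $(1-t)P+tQ$ belongs to $\mathcal P_b$. Its expected loss is at least the right-hand side of (3), because $E_Qf(x,\omega)\ge c$. □

Suppose that $\|b-y\|\le tr$. Apply the lemma to all $P\in\mathcal P_y$, and then, with target $y$ in place of $b$, to all $P\in\mathcal P_b$. For every $x\in\mathcal X$ this gives

$$U(x,b)\ge(1-t)\,U(x,y)+tc,\qquad U(x,y)\ge(1-t)\,U(x,b)+tc.\tag{4}$$

Taking infima over $x$ gives the same two inequalities for $U(b)$ and $U(y)$.

## 3. Consistency for estimated moment values

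Let $y^\nu$ be strongly consistent estimates of $y$, that is, $y^\nu\to y$ almost surely. Write $u^\nu:=U(\cdot,y^\nu)$ and $u:=U(\cdot,y)$. The proofs below apply to every sample path on which $y^\nu\to y$, and we fix one such path. The first result contains [1, Theorem 3.1].

**Theorem 3.1:** *Let Assumption 2.1 hold and let $y^\nu\to y$ almost surely. Then, almost surely, $U(y^\nu)\to U(y)$ and $u^\nu(x)\to u(x)$ for all $x\in\mathcal X$.*

**Proof:** For fixed $t\in(0,1)$, inequalities (4) and their counterparts for the minimax bounds hold with $b=y^\nu$ once $\nu$ is large. Let $\nu\to\infty$ and then $t\downarrow0$. □

To treat minimizers, the decision must be allowed to vary with $\nu$.

**Definition 3.2:** Extended-real-valued functions $u^\nu$ on $\mathbb R^n$ *epi-converge* to $u$ if, at each $x\in\mathbb R^n$,

$$\liminf_{\nu\to\infty}u^\nu(x^\nu)\ge u(x)\quad\text{for every sequence }x^\nu\to x,\tag{5}$$

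$$\limsup_{\nu\to\infty}u^\nu(x^\nu)\le u(x)\quad\text{for at least one sequence }x^\nu\to x.\tag{6}$$

The main result is [1, Theorem 3.3], here without its convexity assumptions.

**Theorem 3.3:** *Let Assumption 2.1 hold and let $y^\nu\to y$ almost surely. Then, almost surely, $u^\nu$ epi-converges to $U(\cdot,y)$, and every cluster point of any sequence of minimizers of $u^\nu$ on $\mathcal X$ minimizes $U(\cdot,y)$ on $\mathcal X$.*

**Proof:** Both (5) and (6) are trivial outside the closed set $\mathcal X$, so let $x\in\mathcal X$. By Theorem 3.1, (6) holds with $x^\nu=x$.

To prove (5), let $x^\nu\to x$. We may assume that $x^\nu\in\mathcal X$, since $u^\nu=+\infty$ elsewhere. Fix $P\in\mathcal P_y$ and $t\in(0,1)$. By uniform continuity, $\Omega$ splits into finitely many nonempty Borel sets, on each of which $g$ varies by at most $tr/2$ and $f(x,\cdot)$ by at most $t$. Move the $P$-mass of each set to one of its points. The resulting finitely supported distribution $P'$ satisfies

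$$\|E_{P'}g(\omega)-y\|\le tr/2,\qquad E_{P'}f(x,\omega)\ge E_Pf(x,\omega)-t.\tag{7}$$

As soon as $\|y^\nu-y\|\le tr/2$, Lemma 2.2 applies to $P'$ and $b=y^\nu$, and gives

$$u^\nu(x^\nu)\ge(1-t)\,E_{P'}f(x^\nu,\omega)+tc.$$

The function $E_{P'}f(\cdot,\omega)$ does not depend on $\nu$ and is a finite convex combination of lower semicontinuous functions. Hence, by (7),

$$\liminf_{\nu\to\infty}u^\nu(x^\nu)\ge(1-t)\bigl(E_Pf(x,\omega)-t\bigr)+tc.$$

Letting $t\downarrow0$ and taking the supremum over $P\in\mathcal P_y$ proves (5).

Finally, let $\bar x\in\mathcal X$ be a cluster point of minimizers $x^\nu$ of $u^\nu$, and pass to a subsequence along which $x^\nu\to\bar x$. We still have $y^\nu\to y$, so (5) and Theorem 3.1 give

$$U(\bar x,y)\le\liminf_{\nu\to\infty}u^\nu(x^\nu)=\lim_{\nu\to\infty}U(y^\nu)=U(y).\qquad\square$$

*Remark 1:* The minimizers in question exist. For the constant sequence $y^\nu=y$, (5) says that $U(\cdot,y)$ is lower semicontinuous, so it attains its minimum on $\mathcal X$. Any interior point of $\mathcal Y$ can take the place of $y$, in particular $y^\nu$ for large $\nu$. Note also that the proof never refers to the interior of $\mathcal X$, which may be empty.

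The first example shows that even the convex case of Theorem 3.3 cannot be deduced from uniform convergence on $\mathcal X$.

**Example 3.4.** On the compact convex set $\mathcal X=\{x\in\mathbb R^2:x_1^4\le x_2\le1\}$ let

$$\varphi(x):=\sup_{s\in\mathbb R}\,(2sx_1-s^2x_2).$$

This function is convex and lower semicontinuous. It equals $0$ at the origin and $x_1^2/x_2$ elsewhere on $\mathcal X$. Take $\Omega=[0,1]$, $g(z)=z$, $y=\frac12$ and $f(x,z)=z\varphi(x)$. All assumptions of [1] hold, and $U(x,b)=b\varphi(x)$ for $b\in[0,1]$.

For $0<s\le1$ we have $\varphi(s,s^4)=s^{-2}$. Thus for $b\ne y$ the difference $U(\cdot,b)-U(\cdot,y)$ is unbounded on every neighborhood of the minimax solution $x=0$ in $\mathcal X$.

The second example shows that $y\in\operatorname{int}\mathcal Y$ cannot be weakened to $y\in\mathcal Y$, even if all estimates belong to $\mathcal Y$.

**Example 3.5.** Let $\Omega=\{(z_1,z_2,0):z_1^2+z_2^2=1\}\cup\{(1,0,1)\}$, $g(z)=(z_1,z_2)$, $\mathcal X=[0,1]$ and $f(x,z)=x(2z_3-1)$. If $b$ lies on the unit circle and $P\in\mathcal P_b$, then $E_P\|g(\omega)-b\|_2^2=1-\|b\|_2^2=0$, so $P$ is carried by $g^{-1}(b)$.

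For $y=(1,0)$ we get $U(x,y)=x$, with minimizer $0$. At every other point $b$ of the circle we get $U(x,b)=-x$, with minimizer $1$. Consistency therefore fails when $y^\nu\to y$ through such points.

## 4. Extensions

Inequalities (4) also bound the error of the minimax bound and the true worst-case loss of an estimated solution.

**Corollary 4.1:** *Under Assumption 2.1, let $r$ and $c$ be as in Section 2.2, let $t:=\|b-y\|/r<1$, and let $x_b$ minimize $U(\cdot,b)$ on $\mathcal X$. Then*

$$|U(b)-U(y)|\le\frac{t}{1-t}\bigl(U(y)-c\bigr),\qquad U(x_b,y)-c\le\frac{U(y)-c}{(1-t)^2}.$$

**Proof:** The case $t=0$ is trivial. Otherwise, taking infima in (4) gives

$$(1-t)\bigl(U(y)-c\bigr)\le U(b)-c\le\frac{U(y)-c}{1-t},$$

which implies the first bound. The second follows because (4) at $x_b$ gives $(1-t)(U(x_b,y)-c)\le U(b)-c$. □

Compactness of $\Omega$ and continuity in the scenario served only to ensure finiteness and to construct $P'$. They can be removed if one is willing to use the law of large numbers.

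**Theorem 4.2:** *Let $\Omega\subset\mathbb R^m$ be a nonempty Borel set, and let $g$ and all $f(x,\cdot)$ be Borel measurable with finite values. Admit to $\mathcal P_b$ only distributions under which all these functions are integrable. Suppose that $\mathcal X$ is nonempty and compact, each $f(\cdot,z)$ is lower semicontinuous, $y\in\operatorname{int}\mathcal Y$ and $y^\nu\to y$ almost surely. Then the conclusions of Theorems 3.1 and 3.3 hold, with $+\infty$ allowed as a limit and as a minimum value.*

**Proof:** Finitely supported distributions are admissible, and so is a mixture of two admissible distributions. The choice of $r$, $Z$ and $c$, Lemma 2.2 for admissible $P$, and inequalities (4) are therefore unchanged. The proof of Theorem 3.1 applies to finite limits. If $U(x,y)$ or $U(y)$ is $+\infty$, then by (4) so is $U(x,y^\nu)$ or $U(y^\nu)$, respectively, for large $\nu$.

In the proof of Theorem 3.3, only the construction of $P'$ changes. Apply the strong law of large numbers to the $P$-integrable vector $(g(\omega),f(x,\omega))$. It shows that the empirical distributions of an i.i.d. sample from $P$ almost surely satisfy (7) for all large sample sizes. Take one such empirical distribution as $P'$. □

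For instance, Theorem 4.2 applies to distributions on $\mathbb R$ with given mean and positive variance. Here $g(z)=(z,z^2)$ and $\operatorname{int}\mathcal Y=\{b:b_2>b_1^2\}$.

## 5. Conclusions

Near an interior point of the moment space, a small error in the moments can be corrected by moving a small mass to a fixed finite set. For a compact decision set and a loss that is lower semicontinuous in the decision, this gives consistency of minimax bounds and minimax solutions, whether or not the problem is convex. At boundary points of the moment space, Example 3.5 shows that further assumptions are needed.
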